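# The burn-in phase sets the memory that a recurrent forecaster learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated backpropagation through time (TBPTT) trains a recurrent neural network on windows of length $N$ and may omit the first $m$ outputs from the loss. Existing guarantees for this burn-in phase decay exponentially in $m$, with the forgetting rate of the network treated as given. That rate, however, is itself learned. We determine the regret of TBPTT when no rate is assumed, for linear networks with $d$ hidden states that forecast a stationary time series. Up to constants depending on $d$, the minimax regret is the solution $\rho$ of $N\rho^{2d}e^{m\rho}=1$. It is therefore of order $N^{-1/(2d)}$ without burn-in and of order $\log N/N$ with $m=N/2$. The lower bound holds for every data-independent regularizer. We also identify what unregularized training learns from any band-limited series sampled at more than twice its Nyquist rate. Without burn-in, the learned time constants are only of order $N^{1/(d+1)}$. With $m=N/2$, each of them is asymptotic to $2m/(d\log m)$, whatever the series.

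## 1 Introduction

Recurrent neural networks (RNNs), including models built from linear recurrences (Orvieto et al., 2023), are commonly trained on short windows of a long record (Williams & Peng, 1990). Starting each window from the zero state creates a transient. A burn-in phase, or washout (Jaeger, 2002), removes the first part of this transient from the loss.

Schiller et al. (2026) gave regret guarantees for this method. They assume that both the trained network and a benchmark forget their initial states at a rate $\lambda<1$. For sliding windows, they bound the performance regret by a multiple of $\lambda^{m/2}$. Schiller & Müller (2026) obtain exponential estimates for gradients under a similar assumption, in line with Miller & Hardt (2019) and Aicher et al. (2020). These results cover nonlinear networks, but they take $\lambda$ as an input. In the experiments of Schiller et al. (2026), the reported rates lie between $0.99$ and $0.9999$ and the selected burn-in is at most $141$, so that $\lambda^m>0.24$. Their synthetic example also shows the optimizer giving up accuracy to shorten the transient. Thus $\lambda$ responds to $m$, which leads to two questions.

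1. *What does the burn-in phase guarantee if no forgetting rate is assumed, and can regularization replace it?*
2. *Which forgetting rate does training select for given $m$ and $N$?*

We answer the first question for linear one-step forecasters on arbitrary stationary data, with matching upper and lower bounds for all $m<N$. We answer the second for oversampled data, with the exact leading constant when the burn-in is long.

Several related results concern short contexts. Sharan et al. (2018) bound the error of predicting from a finite window without a mixing assumption. Marsden et al. (2024) prove length generalization for spectral filtering on noiseless linear systems. Neither work concerns the minimizer of the TBPTT loss. Other explanations of short memory or failed extrapolation rest on gradient descent (Emami et al., 2021; Kamber & Parhi, 2026) or on states not visited in training (Buitrago Ruiz & Gu, 2025). The effect studied here is present at the global minimum, with unlimited data. In statistics, the case $m=0$ is conditional least squares (Box & Jenkins, 1970), whose difficulties near moving-average unit roots are classical (Ansley & Newbold, 1980). Davis & Song (2011) treat the exact likelihood at such roots. To our knowledge, the rates below and the lower bound over all regularizers are new.

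Our findings are as follows.

- *Theory:* Burn-in removes the state dimension from the exponent of the minimax regret. No regularizer does.
- *Tuning:* In the worst case, regret $\varepsilon$ requires windows of length $\asymp\varepsilon^{-2d}$ without burn-in. Discarding half of each window reduces this to $\asymp\varepsilon^{-1}\log(1/\varepsilon)$.

## 2 Linear recurrent forecasters

A network $\theta=(W,u,v)$ of width $d$ has real weights and computes

$$h_j=Wh_{j-1}+ux_j,\qquad y_j=v^\top h_j,\qquad h_0=0\in\mathbb R^d,$$

where $y_j$ is a forecast of the scalar $x_{j+1}$. Let $a_1,\dots,a_d$ be the eigenvalues of $W$ and let $\lambda(\theta)=\max_i|a_i|$. The set of stable networks is $\Theta=\{\theta:\lambda(\theta)<1\}$.

The *error filter* of the network is

$$E(z)=\sum_{k\ge0}e_kz^k=1-zv^\top(I-zW)^{-1}u=\frac{p(z)}{q(z)},$$

where

$$p(z)=\det\big(I-z(W+uv^\top)\big),\qquad q(z)=\prod_{i=1}^d(1-a_iz).$$

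Every pair of real polynomials of degree at most $d$ with $p(0)=q(0)=1$ is realized by a network in companion form. The forecast error at step $j$ is $x_{j+1}-y_j=\sum_{k=0}^je_kx_{j+1-k}$. Zero initialization therefore replaces $E$ by its partial sum $E_j(z)=\sum_{k\le j}e_kz^k$.

We write $\|f\|_1$ and $\|f\|_2$ for the norms of the coefficient sequence of $f$, and $\|f\|_\infty$ for its maximum modulus on the unit circle $\mathbb T$. Normalized arc length on $\mathbb T$ is denoted by $\nu$.

## 3 Training on windows

### 3.1 Data

The real series $(x_t)$ satisfies $\mathbb E[x_sx_t]=\int_{\mathbb T}z^{s-t}\,d\mu(z)$ for a conjugation-invariant measure $\mu$ with $\mu(\mathbb T)\le1$. We assume neither a model nor mixing. The measure may have atoms, which represent a mean or seasonal components. In particular, any normalized finite record is covered if its windows are taken cyclically at all positions.

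### 3.2 Loss function with burn-in phase

For $0\le m<N$, let $\langle\cdot\rangle$ denote the average over $j=m+1,\dots,N$. The expected TBPTT loss is

$$V(\theta)=\big\langle\mathbb E(x_{j+1}-y_j)^2\big\rangle=\Big\langle\int|E_j|^2\,d\mu\Big\rangle .$$

### 3.3 Performance

The long-run mean squared error of a stable network and the benchmark value are

$$P(\theta)=\int|E|^2\,d\mu,\qquad P^{\mathrm b}=\inf_{\theta\in\Theta}P(\theta)\le1 .$$

The *regret* of $\theta$ is $P(\theta)-P^{\mathrm b}$. This is the long-record form of the performance regret of Schiller et al. (2026). Here the benchmark may forget arbitrarily slowly.

## 4 Regret guarantees without a forgetting rate

### 4.1 A trade-off perspective

For $k\ge2$, define $\rho_k=\rho_k(m,N)$ as the positive solution of

$$N\rho^k e^{m\rho}=1. \tag{1}$$

This rate decreases in $m$ and satisfies $(m\rho_k)^ke^{m\rho_k}=m^k/N$. Consequently,

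$$\rho_k\asymp\frac{\log(2+m^k/N)}{m+N^{1/k}},\qquad\text{and}\qquad \rho_k\sim\frac{\log(m^k/N)}{m}\ \text{ if }\ m^k/N\to\infty .$$

Moreover, $\rho_k\to0$ and $N\rho_k\to\infty$ as $N\to\infty$, uniformly in $m<N$.

The following heuristic explains (1). Keeping the eigenvalues at distance $\delta$ from $\mathbb T$ costs order $\delta$ in performance. If the $d$ eigenvalues form a cluster of diameter $\phi$, the transient has amplitude $\phi^{1-d}$ and adds about $\phi^{2-2d}e^{-2\delta m}/(\delta N)$ to the training loss. The worst data force $\phi\lesssim\delta$, and balancing the two costs gives $k=2d$. Oversampled data permit $\phi\asymp\sqrt\delta$, which gives $k=d+1$.

### 4.2 Main results

A *regularizer* is any function $\Omega:\Theta\to(-\infty,\infty]$ that is not identically infinite. It may depend on $d,m,N$, but not on the data. Examples are weight decay, spectral constraints and $\Omega=0$. Our upper bound uses the constraint set

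$$\Theta_r=\{\theta:\ \lambda(\theta)\le r,\ \|p\|_1\le2^d\},\qquad 0<r<1 .$$

The loss $V$ attains its minimum on $\Theta_r$, because the corresponding set of pairs $(p,q)$ is compact.

**Theorem 1 (Minimax regret).** *For each $d\ge1$ there are constants $c,C,N_0>0$ such that the following holds for all $N\ge N_0$ and $0\le m<N$, with $\rho=\rho_{2d}(m,N)$.*

1. *Upper bound: Let $r=e^{-4\rho}$. For every $\mu$, every minimizer $\theta^*$ of $V$ over $\Theta_r$ satisfies*
$$P(\theta^*)-P^{\mathrm b}\le C\rho .$$
*If $m\ge N_0$, the choice $r=m^{-d/m}$ gives*
$$P(\theta^*)-P^{\mathrm b}\le\frac{d^2P^{\mathrm b}\log m+C}{m}.$$

2. *Lower bound: There are two invertible moving-average processes of order $d$, depending only on $d,m,N$, with the following property. For any regularizer $\Omega$, if $\theta_0$ and $\theta_1$ minimize $V+\Omega$ on the respective processes, then at least one of them has regret at least $c\rho$.*

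Theorem 1 is proved in Appendices A.2 and A.3. Both processes in the lower bound have an optimal predictor in $\Theta$, so the obstruction is not misspecification. The theorem also locates a threshold: burn-in improves the order of the regret exactly when $m\gg N^{1/(2d)}$. All choices $m\ge N/2$ give the same order.

Our second result concerns unregularized training on a fixed series. It shows that slow rates are not confined to specially constructed data.

**Assumption 1 (Oversampled data).** The support of $\mu$ has more than $d$ points and lies in $\Gamma=\{e^{\mathrm i\omega}:|\omega|\le\omega_0\}$ for some $\omega_0<\pi/2$.

For example, any sum of more than $d/2$ sinusoids with distinct periods longer than four samples satisfies this assumption.

**Theorem 2 (The learned forgetting rate).** *Let Assumption 1 hold. Let $N\to\infty$ with $m=m(N)\le N/2$, and put $\rho=\rho_{d+1}(m,N)$. Let $\theta^*\in\Theta$ be any networks with $V(\theta^*)\le\inf_\Theta V+o(\rho)$. Then $P^{\mathrm b}>0$, all eigenvalues $a_i$ of $\theta^*$ tend to $-1$, and the following statements hold.*

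1. *Order: With constants depending on $d$ and $\mu$,*
$$1-|a_i|\asymp\rho\quad(i=1,\dots,d),\qquad P(\theta^*)-P^{\mathrm b}\asymp\rho .$$

2. *Exact asymptotics: If $m^{d+1}/N\to\infty$, then*
$$1-|a_i|\sim\frac{\log(m^{d+1}/N)}{2m}\quad(i=1,\dots,d),\qquad \frac{P(\theta^*)-P^{\mathrm b}}{P^{\mathrm b}}\sim\frac{d\,\log(m^{d+1}/N)}{2m}.$$

The proof is in Appendix A.4. The asymptotics in the second statement do not depend on the data. The following table summarizes both theorems.

| | $m=0$ | $m=N/2$ |
|---|---|---|
| Minimax regret | $\asymp N^{-1/(2d)}$ | $\asymp\log m/m$ |
| Regret on oversampled data | $\asymp N^{-1/(d+1)}$ | $\sim\frac12d^2P^{\mathrm b}\log m/m$ |
| Learned time constant $1/(1-\lambda)$ on such data | $\asymp N^{1/(d+1)}$ | $\sim 2m/(d\log m)$ |

At $m=N/2$, the regret on oversampled data is asymptotically half the explicit upper bound of Theorem 1. In the same regime, $\lambda(\theta^*)^m=m^{-d/2+o(1)}$. The factor that is exponential for a fixed network thus becomes polynomial for the trained one, which uses a longer burn-in to forget more slowly. This does not contradict Schiller et al. (2026), since no stable network attains $P^{\mathrm b}$ under Assumption 1.

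## 5 Examples

### 5.1 One hidden state

Let $x_t=(w_t-w_{t-1})/2$, where $w_t$ is white noise of unit variance, and consider the networks with $E(z)=1/(1-az)$. Expanding $(1-z)E_j(z)$ gives

$$4\,\mathbb E(x_{j+1}-y_j)^2=\frac{2}{1+a}+\frac{2a^{2j+1}}{1+a}.$$

The first term is the long-run error and favors $a\to1$. The second is the transient. For $m=0$, $a=e^{-\delta}$ and $1/N\ll\delta\ll1$, we get $4V-1\sim\delta/2+1/(2\delta N)$. The best time constant in this family is therefore about $\sqrt N$, far shorter than the window.

### 5.2 System identification

Theorem 1 relies on the network seeing its past targets. With exogenous targets, no uniform guarantee exists. Let $x_t$ be standard Gaussian white noise, and consider the two targets

$$y_t^\pm=\pm\sqrt{1-a^2}\sum_{k\ge N}a^kx_{t-k}.$$

A window of $N$ input-output pairs has the same law for both signs. For any one predictor, the two mean squared errors sum to at least $2a^{2N}$. For each sign, however, the width-one network with impulse response $\pm\sqrt{1-a^2}\,a^k$, $k\ge0$, has error $1-a^{2N}$. Any method that depends only on the law of a window thus has regret at least $2a^{2N}-1$ for one sign. This tends to one as $a\to1$.

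## 6 Conclusions

For linear forecasters, the burn-in phase admits a sharp theory without an assumed forgetting rate. It lowers the minimax regret from $N^{-1/(2d)}$ to $\log N/N$, and on oversampled data it determines the learned rate. Our results concern scalar one-step forecasts, fixed width and minimizers of the expected loss. They do not address sampling error, the convergence of stochastic gradient descent or nonlinear networks.

## A Theoretical analysis

The argument has four parts.

1. Appendix A.1 bounds the cost of damping a network, and bounds its transient from above and below.
2. Appendix A.2 deduces the upper bound in Theorem 1.
3. Appendix A.3 shows that small regret on a moving average forces a cluster of eigenvalues. Comparing two such processes eliminates the regularizer.
4. Appendix A.4 applies the transient estimate to each eigenvalue separately to prove Theorem 2.

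Positive constants $c,C$ may change between lines. They depend only on $d$, and in Appendix A.4 also on $\mu$. We put $T_j=E_j-E$ and use throughout that $\|q\|_1\le2^d$.

### A.1 Damping and transients

The first lemma rests on the classical inequality behind a theorem of Rivlin (1960).

**Lemma 1 (Damping).** *For every $\theta\in\Theta$ and $r\in(0,1)$, there is $\theta'\in\Theta_r$ with $P(\theta')\le r^{-d}P(\theta)$ for all $\mu$.*

*Proof.* Write $p(z)=\prod_i(1-b_iz)$ and replace each $b_i$ of modulus greater than one by $1/\bar b_i$. On $\mathbb T$, this divides the modulus of the corresponding factor by $|b_i|$. The new numerator is real and has coefficient norm at most $2^d$.

Next replace $q(z)$ by $q(rz)$. For $|w|\le1$ we have

$$1-rw=\tfrac{1+r}2(1-w)+\tfrac{1-r}2(1+w),\qquad \operatorname{Re}\big[(1+w)\overline{(1-w)}\big]=1-|w|^2\ge0 .$$

Hence $|1-rw|\ge\frac{1+r}2|1-w|\ge\sqrt r\,|1-w|$, and so $|q(rz)|^2\ge r^d|q(z)|^2$ on $\mathbb T$. ∎

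**Lemma 2 (Upper bound on the transient).** *Let $\lambda(\theta)\le r<1$ with $r\ge e^{-4d}$, and let $\|p\|_1\le K$. For $z\in\mathbb T$ and $j\ge1$,*

$$|T_j(z)|\le C_K\,(1+|E(z)|)\,j^{d-1}r^j . \tag{2}$$

*If $r=e^{-4\rho}$ with $\rho=\rho_{2d}$, then $|V(\theta)-P(\theta)|\le C_K\,\rho\,(1+P(\theta))$.*

*Proof.* For fixed $z$ and $|w|<1$,

$$\sum_{j\ge0}T_j(z)w^j=\frac{p(zw)-E(z)q(zw)}{1-w}\cdot\frac1{q(zw)} .$$

The first factor is a polynomial in $w$ of degree at most $d-1$. Its coefficients are partial sums of those of its numerator, so they are bounded by $K+2^d|E(z)|$. The coefficient of $w^n$ in the second factor is at most $\binom{n+d-1}{d-1}r^n$ in modulus. This proves (2).

For $r=e^{-4\rho}$, it follows that

$$\big||E_j|^2-|E|^2\big|\le C_K(1+|E|^2)\,j^{2d-2}e^{-4\rho j}\le C_K(1+|E|^2)\,\rho^{2-2d}e^{-2\rho j}.$$

If $m\le N/2$, the geometric series gives $\langle e^{-2\rho j}\rangle\le e^{-2\rho m}/(N\rho)$. If $m>N/2$, then $\langle e^{-2\rho j}\rangle\le e^{-2\rho m}\le e^{-\rho m}/(m\rho)$. In both cases, (1) yields

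$$\langle e^{-2\rho j}\rangle\le\frac{2e^{-\rho m}}{N\rho}=2\rho^{2d-1}.$$

Integration against $\mu$ completes the proof. ∎

The next estimate is not weakened by cancellation between modes, and it allows repeated eigenvalues.

**Lemma 3 (Lower bound on the transient).** *Let $\theta\in\Theta$ have an eigenvalue $a=a_1\ne0$. For all integers $k\ge0$ and $n\ge1$,*

$$\sum_{j=k+1}^{k+dn}e_j^2\ \ge\ n\,|a|^{2(k+dn)}\,|p(1/a)|^2\prod_{l=2}^d\Big(\frac2n+\Big|1-\frac{a_l}a\Big|\Big)^{-2}.$$

*Proof.* Let $f_j=a^{-j}e_j$, with $f_j=0$ for $j<0$, and let $\mathsf B$ be the backward shift. Compare the coefficients of $z^j$ in

$$E(z)\prod_{l\ge2}(1-a_lz)=\frac{p(z)}{1-az}.$$

This shows that the sequence $\prod_{l\ge2}(1-(a_l/a)\mathsf B)f$ equals $p(1/a)$ at every index $j\ge d$.

Put $\mathsf M=n^{-1}(1+\mathsf B+\dots+\mathsf B^{n-1})$ and $J=k+dn$. At index $J$, the operator $\mathsf M^d$ averages over indices that are at least $k+d$. Therefore

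$$p(1/a)=\Big(\mathsf M\prod_{l\ge2}\big[\mathsf M(1-(a_l/a)\mathsf B)\big]f\Big)_J .$$

The convolution kernel on the right is supported in $\{0,\dots,dn-1\}$. The kernel of $\mathsf M$ has Euclidean norm $n^{-1/2}$. Since

$$\mathsf M(1-\alpha\mathsf B)=\frac{1-\mathsf B^n}{n}+(1-\alpha)\mathsf M\mathsf B,$$

the $l$-th bracket has a kernel of $\ell^1$ norm at most $2/n+|1-a_l/a|$. The claim follows from the inequalities of Young and Cauchy–Schwarz, together with $|f_j|\le|a|^{-J}|e_j|$ for $j\le J$. ∎

### A.2 Proof of the upper bound in Theorem 1

Suppose that $|V-P|\le\kappa(1+P)$ on $\Theta_r$ for some $\kappa\le1/2$. For $\theta\in\Theta$, let $\theta'$ be given by Lemma 1. Then

$$(1-\kappa)P(\theta^*)-\kappa\le V(\theta^*)\le V(\theta')\le(1+\kappa)r^{-d}P(\theta)+\kappa. \tag{3}$$

For both choices of $r$ in the theorem, $r^{-d}\le C$. Taking the infimum over $\theta$ and using $P^{\mathrm b}\le1$ gives

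$$P(\theta^*)-P^{\mathrm b}\le(r^{-d}-1)P^{\mathrm b}+C\kappa .$$

For $r=e^{-4\rho}$, Lemma 2 permits $\kappa=C\rho$, which proves the first bound.

For $r=m^{-d/m}$ and $m\ge3$, the function $j^{d-1}r^j$ decreases on $j\ge m$ and equals $1/m$ at $j=m$. Thus (2) permits $\kappa=C/m$. Since $r^{-d}-1\le(d^2\log m+C)/m$, the second bound follows. ∎

### A.3 Proof of the lower bound in Theorem 1

Put $g_\delta(z)=(1-(1-\delta)z)^d$. The measure $\sigma|g_\delta|^2\nu$ describes an invertible moving average, and its mass is at most one if $\sigma\le4^{-d}$. Since $g_\delta E$ has constant term one, Parseval's identity gives

$$P(\theta)=\sigma\big(1+\|g_\delta E-1\|_2^2\big).$$

Hence $P^{\mathrm b}=\sigma$, attained at $E=1/g_\delta$.

**Lemma 4 (Localization).** *There is $\eta\in(0,1/4]$, depending only on $d$, with the following property. If $0<\delta\le\eta$, $\theta\in\Theta$ and $\|g_\delta E-1\|_2^2\le\eta\delta$, then $\|p\|_1\le C$ and*

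$$|a_i-(1-\delta)|\le\delta/2,\qquad |p(1/a_i)|\ge1/2,\qquad i=1,\dots,d .$$

*Proof.* Let $U=g_\delta E-1$. By Cauchy–Schwarz, $|U(z)|^2\le\eta\delta/(1-|z|^2)$ in the open unit disk. Thus $p=q(1+U)/g_\delta$ is bounded by $C$ on $|z|=1/2$, and Cauchy's estimates give $\|p\|_1\le C$.

Suppose that no $\eta$ ensures the other claims, and take counterexamples with $\eta\to0$. Define

$$\tilde p(s)=p(1-\delta s),\qquad \tilde q(s)=\delta^{-d}q(1-\delta s).$$

For $s\in[1,2]$ we have $|U(1-\delta s)|\le\sqrt\eta$, that is,

$$\big|(1+s-\delta s)^d\,\tilde p(s)-\tilde q(s)\big|\le\sqrt\eta\,|\tilde q(s)| .$$

Divide $(\tilde p,\tilde q)$ by $Z=\|\tilde p\|_1+\|\tilde q\|_1$ and pass to a convergent subsequence. The limit $(p_\infty,q_\infty)$ is nonzero and satisfies $(1+s)^dp_\infty=q_\infty$. Both degrees are at most $d$, so $p_\infty$ is a nonzero constant.

Eventually, therefore, $\tilde q$ has $d$ roots $s_i$, and all of them tend to $-1$. From $1/a_i=1-\delta s_i$ we get $a_i=1-\delta+o(\delta)$. The leading coefficient of $\tilde q$ is $\prod_ia_i\to1$. Hence $1/Z\to p_\infty$ and $\tilde p\to1$ coefficientwise. It follows that $p(1/a_i)=\tilde p(s_i)\to1$, a contradiction. ∎

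We now prove the lower bound, with $\rho=\rho_{2d}$. We shall first fix a small $\epsilon\le1/(32d)$ and then take $N$ large. The constants $c,C$ below do not depend on $\epsilon$.

*Step 1: Two processes.* Set $\delta_0=\epsilon\rho$ and $\delta_1=8\rho$. Write $g_i=g_{\delta_i}$ and

$$X_i(\theta)=\big\langle\|g_iE_j-1\|_2^2\big\rangle,\qquad i=0,1 .$$

Then $g_1=f^dg_0$, where

$$f=1+\frac{(\delta_1-\delta_0)z}{1-(1-\delta_0)z},\qquad \frac1f=1-\frac{(\delta_1-\delta_0)z}{1-(1-\delta_1)z}.$$

These formulas give

$$\|f\|_\infty\le8/\epsilon,\qquad \|f-1\|_2^2\le64\rho/\epsilon,\qquad \|1/f\|_\infty\le2,\qquad \|1/f-1\|_2^2\le8\rho .$$

Use the identity $g_1E_j-1=f^d(g_0E_j-1)+(f^d-1)$ and its counterpart with $1/f$. For some $K_\epsilon\ge1$ and all $\theta$, we obtain

$$X_1\le K_\epsilon(X_0+\rho),\qquad X_0\le C(X_1+\rho). \tag{4}$$

The two processes are $\mu_i=\sigma_i|g_i|^2\nu$, with $\sigma_0=4^{-d}$ and $\sigma_1=4^{-d}/(2K_\epsilon)$. Their training losses are $V_i=\sigma_i(1+X_i)$.

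*Step 2: Eliminating the regularizer.* For $i=0,1$, optimality gives

$$V_i(\theta_i)+\Omega(\theta_i)\le V_i(\theta_{1-i})+\Omega(\theta_{1-i}).$$

Both values of $\Omega$ are finite, and they cancel when the two inequalities are added. Since $X_1(\theta_1)\ge0$, this leaves

$$X_0(\theta_0)\le X_0(\theta_1)+\frac{X_1(\theta_0)}{2K_\epsilon}.$$

By (4), we conclude that $X_0(\theta_0)\le C(X_1(\theta_1)+\rho)$.

Assume for contradiction that, for both $i$, the regret of $\theta_i$ is at most $\sigma_i\eta\delta_i$. Then Lemma 4 applies to both networks. In particular, $\lambda(\theta_1)\le1-4\rho\le e^{-4\rho}$, and the numerator of $\theta_1$ has coefficient norm at most $C$. Lemma 2, applied with the measure $4^{-d}|g_1|^2\nu$, gives $X_1(\theta_1)\le\eta\delta_1+C\rho$. Thus

$$X_0(\theta_0)\le C\rho. \tag{5}$$

*Step 3: The transient of $\theta_0$ violates (5).* The coefficients of $z^{j+1},\dots,z^{j+d}$ in $g_0E_j$ are a triangular transform of $(e_j,\dots,e_{j-d+1})$, where $e_k=0$ for $k<0$. The transform has bounded entries and diagonal $(\delta_0-1)^d$. Hence

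$$X_0(\theta_0)\ge c\,\big\langle e_j^2+\dots+e_{j-d+1}^2\big\rangle .$$

By Lemma 4, the eigenvalue $a=a_1$ of $\theta_0$ satisfies

$$|a|\ge e^{-2\delta_0},\qquad |1-a_l/a|\le2\delta_0,\qquad |p(1/a)|\ge1/2 .$$

If $m\le N/2$, apply Lemma 3 with $k=m$ and $n=\lceil1/\delta_0\rceil$. We have $m+dn\le N$ for large $N$, because $N\rho\to\infty$. By (1),

$$X_0(\theta_0)\ge\frac cN\,\delta_0^{1-2d}e^{-4\epsilon\rho m}\ge c\,\epsilon^{1-2d}\rho .$$

We fix $\epsilon$ so small that this contradicts (5).

If $m>N/2$, apply Lemma 3 with $n=1$ and $k=j-d$ for each $j\in\{m+1,\dots,N\}$. Then

$$X_0(\theta_0)\ge c\,e^{-8\epsilon\rho m}=c\,(N\rho^{2d})^{8\epsilon}\ge c\sqrt\rho,$$

which contradicts (5) for large $N$.

At least one regret therefore exceeds $\min_i\sigma_i\eta\delta_i$. This is a positive multiple of $\rho$, with a factor that depends only on $d$. ∎

**Remark 1 (Extra width).** Widening the network does not help unregularized training with $m=0$. Take $\mu=4^{-d}|1-z|^{2d}\nu$. Then $P^{\mathrm b}=4^{-d}$, by Parseval's identity and the damping inequality for $E=(1-rz)^{-d}$. Consider a stable linear network of any width whose training loss is at most $\inf_\Theta V$. By (3), this loss is at most $4^{-d}+CN^{-1/(2d)}$.

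Write the regret of this network as $4^{-d}\xi$, so that $\xi=\|(1-z)^dE-1\|_2^2$. Dividing by $(1-z)^d$ and using Cauchy–Schwarz gives

$$e_j\ge\binom{j+d-1}{d-1}\big(1-\sqrt{j\xi}\big).$$

The constant and top coefficients of $(1-z)^dE_j$ give $4^dV\ge1+\langle e_j^2\rangle$. For $n=\min\{N,\lfloor1/(4\xi)\rfloor\}$, it follows that $n^{2d-1}/N\le CN^{-1/(2d)}$. Hence $\xi\ge cN^{-1/(2d)}$ for large $N$.

### A.4 Proof of Theorem 2

Let Assumption 1 hold and put $g(z)=(1+z)^d$. On $\Gamma$ we have $|g|^2\ge2^d$. The ratio $\zeta=(1-z)/(1+z)$ is purely imaginary there, with $|\zeta|\le\tau:=\tan(\omega_0/2)<1$.

Because the support of $\mu$ has more than $d$ points, the quadratic form

$$Q(p)=\int|p/g|^2\,d\mu$$

is positive definite on real polynomials of degree at most $d$. Let $p^\circ$ be its unique minimizer subject to $p(0)=1$. Then $p^\circ(-1)\ne0$, since otherwise replacing a factor $1+z$ by $1-z$ would decrease $Q$.

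For the eigenvalues of a stable network, define

$$\beta_i=\frac{1-|a_i|^2}2,\qquad \gamma_i=\frac{|1+a_i|^2}4,\qquad \beta=\sum_i\beta_i,\qquad \gamma=\sum_i\gamma_i .$$

**Lemma 5 (The benchmark).** *We have $P^{\mathrm b}=Q(p^\circ)>0$. For $\theta\in\Theta$ and $z\in\Gamma$,*

$$|q/g|^2\le\Pi:=\prod_i\big(1-(1-\tau)(\beta_i+\gamma_i)\big)\le1 .$$

*As $\beta+\gamma\to0$,*

$$Q(p)\big(1+(1-o(1))(\beta+\gamma)\big)\le P(\theta)\le Q(p)\big(1+(1+o(1))(\beta+2\gamma)\big). \tag{6}$$

*Proof.* Direct expansion gives

$$\frac{(1-a_iz)(1-\bar a_iz)}{(1+z)^2}=(1-\beta_i-\gamma_i)+\beta_i\zeta+\gamma_i\zeta^2 .$$

This is a convex combination, since $1-\beta_i-\gamma_i=|1-a_i|^2/4$. It is the quadratic case of the convex hull description of stable polynomials by Fam & Meditch (1978).

The product over $i$ of the left sides is $(q/g)^2$, so the triangle inequality gives the bound by $\Pi$. The $i$-th factor has real part $1-\beta_i-(1+|\zeta|^2)\gamma_i$ and imaginary part $O(\beta_i)$. Hence

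$$|g/q|^2=1+\beta+(1+|\zeta|^2)\gamma+O\big((\beta+\gamma)^2\big)$$

uniformly on $\Gamma$, which proves (6).

Finally, $P(\theta)\ge Q(p)\ge Q(p^\circ)$. This value is approached by $p=p^\circ$ and $q=(1+rz)^d$ as $r\uparrow1$. ∎

The next lemma compares $V$ with $P$ without any stability margin.

**Lemma 6 (Window inequalities).** *Let $\theta\in\Theta$, $m\le N/2$ and $N\ge8d$. Then*

$$V(\theta)\ge\int\frac{|p|^2}{|q|^2+C/N}\,d\mu. \tag{7}$$

*If $|q|\ge1$ on $\Gamma$, then $D:=\langle\int|T_j|^2d\mu\rangle$ satisfies*

$$|V-P-D|\le\frac D2+\frac{CP}N,\qquad D\asymp\frac1N\sum_{j=m+2}^{N+d}e_j^2 . \tag{8}$$

*Proof.* Put $L=N-m$ and write $q=\sum_kq_kz^k$. Taking partial sums in $qE=p$ gives

$$\sum_{k=0}^dq_kz^kE_{j-k}(z)=p(z),\qquad j\ge d .$$

Summing over $j=m+d+1,\dots,N$ yields

$$\sum_{i=m+1}^N\chi_iE_i=(L-d)p,\qquad \sum_{i=m+1}^N\chi_i=(L-d)q,$$

where $\chi_i$ is the sum of $q_kz^k$ over those $k$ with $m+d+1\le i+k\le N$. For $L-2d$ indices, $\chi_i=q$. For the other $2d$ indices, both $|\chi_i|$ and $|q-\chi_i|$ are at most $2^d$ on $\mathbb T$. Cauchy–Schwarz and $(L-d)^2\ge L(L-2d)$ now give

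$$|p|^2\le\Big(|q|^2+\frac{2d\,4^d}{L-2d}\Big)\big\langle|E_j|^2\big\rangle,$$

which proves (7).

The two summed identities also imply $\sum_i\chi_iT_i=0$. Therefore $q\sum_iT_i=\sum_i(q-\chi_i)T_i$. If $|q|\ge1$, it follows that

$$|\langle T_j\rangle|\le C\sqrt{\langle|T_j|^2\rangle/L}.$$

Consequently,

$$|V-P-D|=2\Big|\operatorname{Re}\int\bar E\,\langle T_j\rangle\,d\mu\Big|\le C\sqrt{PD/N}\le\frac D2+\frac{CP}N .$$

Lastly, $qT_j=qE_j-p$ is a polynomial of degree at most $j+d$ that vanishes to order at least $j+1$ at zero. Write it as $-z^{j+1}R_j$. Then $R_j$ consists of the first $d$ terms of $q(z)\sum_{i\ge0}e_{j+1+i}z^i$. Its coefficients are thus a unit triangular transform of $(e_{j+1},\dots,e_{j+d})$, with bounded entries.

On $\Gamma$ we have $1\le|q|\le2^d$, and $\int|R_j|^2d\mu\asymp\|R_j\|_2^2$ by Assumption 1. Hence

$$\int|T_j|^2d\mu\asymp e_{j+1}^2+\dots+e_{j+d}^2 .$$

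Averaging over $j$ proves (8). ∎

We now prove the theorem, with $\rho=\rho_{d+1}$. Recall that $e^{-m\rho}/N=\rho^{d+1}$ and $1/N=o(\rho)$.

*Step 1: A comparison network.* Fix $\epsilon\in(0,1]$, and put $\delta=(1+\epsilon)\rho/2$ and $\phi=\sqrt{\epsilon\rho}$. Take $p=p^\circ$ and the conjugation-invariant set of eigenvalues

$$a_l=-\exp\Big(-\delta+\mathrm i\phi\big(l-\tfrac{d+1}2\big)\Big),\qquad l=1,\dots,d .$$

Then $\beta\le d\delta$ and $\gamma\le C\epsilon\rho+O(\rho^2)$. Also, $|q|\ge1$ on $\Gamma$ for large $N$. For $j\ge1$, partial fractions give

$$e_j=\sum_l\frac{p^\circ(1/a_l)\,a_l^j}{\prod_{k\ne l}(1-a_k/a_l)},\qquad\text{so}\qquad |e_j|\le C\phi^{1-d}e^{-\delta j}. \tag{9}$$

By (8),

$$D\le\frac{C\phi^{2-2d}e^{-2\delta m}}{\delta N}\le C\epsilon^{1-d}e^{-\epsilon m\rho}\rho .$$

Combining (6), (8) and the hypothesis on $\theta^*$, we obtain

$$V(\theta^*)\le P^{\mathrm b}+\rho\Big(\tfrac d2P^{\mathrm b}+C\epsilon+C\epsilon^{1-d}e^{-\epsilon m\rho}+o(1)\Big). \tag{10}$$

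Taking $\epsilon=1$ gives $V(\theta^*)\le P^{\mathrm b}+C\rho$. If $m^{d+1}/N\to\infty$, then $m\rho\to\infty$. In that case, letting $N\to\infty$ and then $\epsilon\downarrow0$ gives

$$V(\theta^*)\le P^{\mathrm b}+\big(\tfrac d2P^{\mathrm b}+o(1)\big)\rho. \tag{11}$$

*Step 2: The trained eigenvalues cluster.* From now on, all quantities refer to $\theta^*$. Lemma 5 and (7) imply

$$P^{\mathrm b}\le Q(p)\le(\Pi+C/N)\,V\le(\Pi+C/N)(P^{\mathrm b}+C\rho).$$

Thus $\Pi\to1$ and $Q(p)\to P^{\mathrm b}$. It follows that all $a_i\to-1$ and that $p\to p^\circ$. For large $N$, therefore, $|q|\ge1$ on $\Gamma$, the value $P$ is bounded, and $|p(1/a_i)|\ge c$. By (8),

$$P+D/2\le V+C/N. \tag{12}$$

Hence $D\le C\rho$ and $P-P^{\mathrm b}\le C\rho$. Now (6) gives $\beta+\gamma\le C\rho$. Writing $|a_i|=e^{-\delta_i}$, we obtain

$$0<\delta_i\le C\rho,\qquad |1-a_l/a_i|\le C\sqrt\rho\quad\text{for all }i,l. \tag{13}$$

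*Step 3: Each eigenvalue keeps a margin.* Fix $i$ and set

$$n=\big\lfloor\min\{1/\delta_i,\ N/(2d)\}\big\rfloor .$$

By (13) and $N\rho\to\infty$, we have $n\ge c/\rho$. Apply Lemma 3 to $a_i$ with $k=m+1$. Together with (8) and (13), it gives

$$C\rho\ge D\ge\frac{c\,n}N\,\rho^{1-d}e^{-2\delta_im}=c\,n\rho^2e^{(\rho-2\delta_i)m}.$$

Therefore

$$n\rho\,e^{(\rho-2\delta_i)m}\le C. \tag{14}$$

If $\delta_i\le\rho/2$, then (14) gives $n\le C/\rho=o(N)$. Thus $n=\lfloor1/\delta_i\rfloor$ and $\delta_i\ge c\rho$. In either case, $\delta_i\asymp\rho$. By (6),

$$P-P^{\mathrm b}\ge(1-o(1))\,P^{\mathrm b}\sum_i\delta_i, \tag{15}$$

which completes the proof of the first statement.

Now let $m\rho\to\infty$. Since $n\rho\ge c$, inequality (14) gives

$$\delta_i\ge\frac\rho2-\frac Cm=\Big(\frac12-o(1)\Big)\rho\qquad\text{for every }i .$$

On the other hand, (11) and (12) give $P-P^{\mathrm b}\le(\frac d2P^{\mathrm b}+o(1))\rho$. In view of (15), these bounds force $\delta_i\sim\rho/2$ for every $i$, and $P-P^{\mathrm b}\sim\frac d2P^{\mathrm b}\rho$. Finally, $\rho\sim m^{-1}\log(m^{d+1}/N)$, which proves the second statement. ∎

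**Remark 2 (Observation noise).** The conclusions about the eigenvalues persist if training uses data with added white noise of variance $\sigma^2=o(\rho^{d+1})$. Such noise adds $\sigma^2\langle\|E_j\|_2^2\rangle\ge0$ to the loss of every network. By (9), it adds only $o(\rho)$ for each comparison network in Step 1. Hence (10) still holds for the noise-free loss of the trained network, and the remaining steps are unchanged.
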